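# An Exact Gain Threshold for Untriggered Re-optimization of Finite-Memory Closed-loop Maps on Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural closed-loop maps can be adapted online by repeatedly optimizing a controller with capped $\ell_2$-gain and restarting it from the measured state. The available stability guarantee relies on a trigger that refuses updates unless the state fits a summable budget. We determine when optimality makes this trigger unnecessary. We consider stable linear plants, infinite-horizon quadratic costs and disturbance-free predictions, and optimize over all $N$-step input plans that the cap allows. Let $\kappa$ be the cap times a bound on the plant's input-to-state gain, and let $\mu$ be an explicit function of that bound and the cost weights. If $\kappa^2<1+\mu+\mu^2$ and the controllers are uniformly Lipschitz in the disturbance, the loop has finite $\ell_2$-gain under every update schedule. If $\kappa^2>1+\mu+\mu^2$, then for every finite $N$ and every update period shorter than $N$, exact re-optimization diverges on some time-invariant plant. For the unweighted state cost, the threshold is $\kappa=\sqrt3$. With this cost, it lies between $\sqrt3$ and $2$ for plans of unlimited length, and equals $1$ for nonlinear Lipschitz plants.

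## I. Introduction

Internal Model Control (IMC) describes the stability-preserving controllers of a stable plant through one free stable operator [2], [3]. Neural models with a prescribed gain, such as Recurrent Equilibrium Networks (RENs) [4], allow this operator to be trained without stability constraints.

Saccani, Furieri and Ferrari-Trecate [1] move the training online. At each update they minimize a predicted cost over operators with capped gain, and restart the selected operator from the current state. Stability is secured by a trigger that makes the states at the update times $\ell_p$-summable. Their argument ignores how the operator was selected, so it leaves open whether an optimal operator needs a trigger at all.

Model Predictive Control (MPC) suggests that it does not. On a stable linear plant, optimizing finitely many moves against an infinite-horizon quadratic cost is stabilizing under fixed input constraints [5]. The reason is that the unexecuted part of each plan remains feasible at the next update [6]. A gain cap destroys this property. It ties the available input energy to the current state, so a momentarily small state forces the controller to abandon its plan. This is time inconsistency in the sense of [7].

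Optimality conditions have been used as quadratic constraints to obtain sufficient stability tests for MPC [8], [9], and our upper bound follows that idea. Tight worst-case analyses are available for the effect of a short horizon [10], [11]. The obstruction studied here persists at infinite horizon, and we are not aware of an earlier threshold for it.

Our contributions are: (i) a gain condition under which exact nominal re-optimization of a quadratic cost on a linear plant needs no trigger, budget or dwell time; (ii) a construction showing that this condition cannot be improved for any cost weights and any finite plan length $N\ge2$; and (iii) three-state examples, for the unweighted state cost, that apply to RENs and to every horizon.

## Notation

Vector norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ is the $\ell_2$ norm. For matrices $Q_t\succeq0$, we write $\langle\mathbf x,\mathbf y\rangle_Q=\sum_t x_t^\top Q_ty_t$ and $\|\mathbf x\|_Q^2=\langle\mathbf x,\mathbf x\rangle_Q$. The gain $\gamma(\mathcal M)$ of a causal operator is the least $\gamma$ such that $\|\mathcal M(\mathbf z)\|\le\gamma\|\mathbf z\|$ for all $\mathbf z\in\ell_2$. The unit delay is $\zeta$.

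## II. Preliminaries

Consider a plant
$$x_{t+1}=f_t(x_t,u_t)+w_{t+1},\qquad x_0=w_0,$$
whose trajectories satisfy
$$\|\mathbf x\|\le g\|\mathbf u\|+g_w\|\mathbf w\| \tag{1}$$
for finite constants $g,g_w>0$. At update times $0=t_0<t_1<\cdots$, a causal time-invariant operator $\mathcal M^{(i)}$ with $\gamma(\mathcal M^{(i)})\le\bar\gamma$ is started from rest. As in [1], it receives the current state followed by the disturbances reconstructed by IMC:
$$u_t=\big(\mathcal M^{(i)}(x_{t_i},w_{t_i+1},w_{t_i+2},\dots)\big)_{t-t_i},\qquad t_i\le t<t_{i+1}. \tag{2}$$

**Theorem 1** (adapted from Theorem 2 in [1]). *Let $\gamma(\mathcal F)=\max\{g,g_w\}$. Suppose that, for some $\mathbf r\in\ell_2$, every update $i\ge1$ satisfies*
$$\gamma(\mathcal F)\big(\gamma(\mathcal M^{(i)})+1\big)|x_{t_i}|\le r^{(i)}. \tag{3}$$
*Then $\mathbf w\in\ell_2$ implies $\mathbf x,\mathbf u\in\ell_2$.*

Define the loop gain $\kappa=g\bar\gamma$. Summing over the windows in (2) gives
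$$\|u_{0:T}\|^2\le\bar\gamma^2\big(\|x_{0:T}\|^2+\|\mathbf w\|^2\big). \tag{4}$$
By (1) and causality, the trigger (3) can therefore be dropped when $\kappa<1$, whatever operators are used. We ask how much further optimality takes us.

Let the plant be linear, $f_t(x,u)=A_tx+B_tu$, and write $\mathbf x=\mathbf G\mathbf u+\mathbf G_w\mathbf w$. Fix cost weights with
$$q_-I\preceq Q_t\preceq q_+I,\qquad R_t\succeq\rho I,\qquad q_->0,\quad\rho\ge0. \tag{5}$$
Let $\mathbf y^{(i)}$ be the free response from $x_{t_i}$, extended by zero before $t_i$. When the predicted disturbances are zero, the synthesis problem of [1] depends on an operator only through its response to $(x_{t_i},0,0,\dots)$. We call this response its *plan*, and allow plans of length $N\in\{1,2,\dots,\infty\}$.

**Problem 1.** At time $t_i$, select an operator of gain at most $\bar\gamma$ whose plan solves
$$\min_{\mathbf v}\ J_i(\mathbf v)=\|\mathbf y^{(i)}+\mathbf G\mathbf v\|_Q^2+\|\mathbf v\|_R^2$$
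$$\text{s.t.}\quad\|\mathbf v\|\le\bar\gamma|x_{t_i}|,\qquad v_t=0\ \text{ for }t\notin[t_i,t_i+N).\qquad\square$$

The norm constraint is exactly what the cap imposes. It is clearly necessary. Conversely, let $x\neq0$ and $N<\infty$, index a plan from zero, and set $s_t=x^\top z_t/|x|^2$. The ReLU network
$$u_t=\sum_{k=0}^{N-1}v_k\,\mathrm{ReLU}\Big(s_{t-k}-\sum_{0\le l<N,\ l\ne k}|s_{t-l}|\Big) \tag{6}$$
has plan $\mathbf v$ at $x$. At most one summand is nonzero at each time, so its gain is $\|\mathbf v\|/|x|$. For $N=\infty$, use the operator that waits for its first nonzero input, plays $\mathbf v$ if that input is $x$, and otherwise stays at zero. For $x=0$, use the zero operator.

The linear filter
$$u_t=\sum_kv_k\,s_{t-k} \tag{7}$$
also has plan $\mathbf v$. Its gain is $\max_{|\zeta|=1}|\sum_kv_k\zeta^k|/|x|$, which equals $\|\mathbf v\|/|x|$ when the $v_k$ are mutually orthogonal.

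Problem 1 does not determine how an operator reacts to disturbances. For the stability result, we assume that some finite $L$ satisfies
$$\|\mathcal M^{(i)}(x_{t_i},z_1,z_2,\dots)-\mathcal M^{(i)}(x_{t_i},0,0,\dots)\|\le L\|z_{1:\infty}\| \tag{8}$$
for all $i$ and $\mathbf z$. The network (6) satisfies (8) with $L=N^{3/2}\bar\gamma$, and the operator given for $N=\infty$ satisfies it with $L=0$.

## III. Stability-Preserving Updates via Optimality

The threshold depends on the cost only through
$$\mu=\frac{q_-+2\rho/g^2}{q_+}.$$

**Theorem 2** (Updates without a trigger). *Let a linear, possibly time-varying plant satisfy (1), and let the weights satisfy (5). Suppose that every $\mathcal M^{(i)}$ solves Problem 1 and satisfies (8). If*
$$\kappa^2<1+\mu+\mu^2, \tag{9}$$
*then, for every update schedule,*
$$\|\mathbf x\|+\|\mathbf u\|\le K\|\mathbf w\|\qquad\text{for all }\mathbf w\in\ell_2,$$
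*where $K$ depends only on $g,g_w,\bar\gamma,L,q_\pm,\rho$. If $N<\infty$ and consecutive updates are at least $N$ steps apart, the conclusion holds without (9).*

The proof is in Appendix A. The schedule may depend on the trajectory, and no update is refused. Our main result is that (9) cannot be improved.

**Theorem 3** (Sharpness). *Let $g,\bar\gamma>0$, $0<q_-\le q_+$ and $\rho\ge0$ satisfy*
$$\kappa^2>1+\mu+\mu^2.$$
*For all integers $1\le t_{\rm opt}<N<\infty$, there are a Schur-stable linear time-invariant plant with two inputs satisfying (1) for some $g_w$, and constant diagonal weights satisfying (5), with the following property. When Problem 1 is solved at the times $t_i=i\,t_{\rm opt}$, some disturbance $\mathbf w=(x_0,0,0,\dots)\ne0$ produces*
$$x_{nP}=\lambda^nx_0\qquad\text{for all }n\ge0,$$
*for some integer $P$ and some $\lambda>1$. Each optimal plan along this trajectory is unique and is realized by a linear filter (7) of gain at most $\bar\gamma$.*

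The proof is in Appendix B. For the cost $\sum_t|x_t|^2$ we have $\mu=1$, so the threshold is $\kappa=\sqrt3$. As $\mu\to0$, it tends to the small-gain value $1$.

To interpret the formula, split a plan into the *head*, which is executed, and the *tail*, which the next update discards. In the worst case, the head spends one unit of input energy to reproduce the state. The optimizer accepts this only because it expects to spend $\mu+\mu^2$ further units on a correction. Divergence becomes possible once the cap covers both.

The plants of Theorem 3 have a large disturbance gain $g_w$. However, multiplying $B$ and $g$ by $c$, dividing $\bar\gamma$ by $c$, and multiplying $R$ and $\rho$ by $c^2$ leaves $\kappa$, $\mu$ and the state trajectory unchanged. For large $c$, it gives $g=\gamma(\mathcal F)$. The threshold is thus also sharp for the product $\gamma(\mathcal F)\bar\gamma$ of the constants used in [1].

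The next result allows truncated costs, operators with unlimited memory and nonlinear plants.

**Theorem 4** (Three-state obstructions). *Let $\mathcal O$ be a class of causal operators of gain at most $\bar\gamma$ that contains all two-tap filters (7) of gain less than $\bar\gamma$. Fix $H\in\{1,2,\dots,\infty\}$. At every step, minimize the disturbance-free prediction of $\sum_{j=0}^{H}|x_{t+j}|^2$ over $\mathcal O$, and use any member of $\mathcal O$ if the minimum is not attained. In each of the following cases, there is a time-invariant plant with three states and two inputs, satisfying (1) for some $g_w$, on which some $\mathbf w=(x_0,0,0,\dots)$ produces exponential divergence:*

*(i) $\kappa>2$, with a linear plant;*

*(ii) $\kappa>1$, with a globally Lipschitz plant.*

The proof is in Appendix C. The theorem covers RENs with at least one state that satisfy the gain certificate of [4, Theorem 1]. Indeed, a two-tap filter (7) needs one state, and with the neurons disconnected that certificate is the strict bounded-real inequality. Part (ii) and (4) show that, for this cost, optimality does not improve the worst-case gain margin on the nonlinear plants considered in [1].

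## IV. Implementation

### A. Choosing the input weight

For a given loop gain $\kappa>1$, condition (9) is equivalent to
$$\rho>\frac{g^2}{2}\left(q_+\frac{\sqrt{4\kappa^2-3}-1}{2}-q_-\right).$$
Hence a sufficiently large input weight replaces the trigger at any cap. By Theorem 3, no weight below this value works for all linear plants with gain bound $g$ when $t_{\rm opt}<N<\infty$.

### B. Inexact solutions and finite horizons

The proof of Theorem 2 uses optimality through a single directional derivative.

**Corollary 1.** *Keep the plant and weights of Theorem 2. Let the operators have gain at most $\bar\gamma$ and satisfy (8), but be obtained by any method. Let $\mathbf v$ be the plan of $\mathcal M^{(i)}$ and $\mathbf h$ its restriction to $[t_i,t_{i+1})$. Suppose that every update satisfies*
$$\frac{d}{ds}J_i(\mathbf v+s\mathbf h)\Big|_{s=0}\le\Delta\,q_+|x_{t_i}|^2, \tag{10}$$
*where $\Delta\ge0$ and $\kappa^2+(1+2\mu)\Delta<1+\mu+\mu^2$. Then the closed loop has finite $\ell_2$-gain.*

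In particular, for finite $N$ and under (9), the cost may be truncated at a sufficiently large horizon $H\ge N$. By (1), the remaining energy of a free response is at most $g_w^2$ times its current squared norm, so it contracts by the factor $1-g_w^{-2}$ at each step. Both $\mathbf y^{(i)}+\mathbf G\mathbf v$ and $\mathbf G\mathbf h$ are free responses from time $t_i+N$ on. By Cauchy–Schwarz, a minimizer of the truncated cost therefore satisfies (10) with
$$\Delta=2\kappa(g_w+\kappa)(1-g_w^{-2})^{H+1-N}.$$

## V. Numerical Example

The plant behind Theorem 4 has state $x=(y,\chi,\eta)$ and nominal dynamics
$$y^+=\chi/\epsilon+Mu_2,\qquad\chi^+=\epsilon u_1,\qquad\eta^+=\epsilon(u_1-2ky). \tag{11}$$
Take $\epsilon=0.01$, $k=1.1$, $M=1$ and $\bar\gamma=1.6$. The uncontrolled plant reaches the origin in three steps, and (1) holds with $g=1.42$.

From $x_0=(1,0,0)$, an optimal plan is $v_0=(1.1,0)$, $v_1=(0,-1.1)$. Its norm is below $1.56$, so the cap is inactive. If the controller is never updated, then $x_1=(0,0.011,-0.011)$ and $x_2=0$.

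An update at $t=1$ limits the input to $\bar\gamma|x_1|<0.025$, whereas the plan called for $1.1$. The correction is almost entirely lost, and $|y_2|>1.075$. Appendix C shows that this repeats, so $|y_{2n}|\ge1.075^n$. Updating at every step thus amplifies the state more than a thousandfold in 200 steps.

## VI. Conclusions

For linear plants, quadratic costs and nominal finite-length plans, the worst-case loop gain that exact re-optimization tolerates without a trigger is $\sqrt{1+\mu+\mu^2}$. Above it, a safeguard such as that of [1] is needed even with a perfect model and an exact solver. We have not settled the case of equality, or the threshold when predictions use nonzero disturbance samples. For plans of unlimited length and the unweighted state cost, Theorems 2 and 4 place the threshold in $[\sqrt3,2]$, and its value remains open.

## References

[1] D. Saccani, L. Furieri, and G. Ferrari-Trecate, "Stability-preserving online adaptation of neural closed-loop maps," arXiv:2603.22469, 2026.

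[2] L. Furieri, C. L. Galimberti, and G. Ferrari-Trecate, "Learning to boost the performance of stable nonlinear systems," *IEEE Open Journal of Control Systems*, 2024.

[3] L. Furieri, S. Han, A. Martin, J. Yu, and J. Doyle, "Learning, adapting, and certifying control policies in system-level coordinates," arXiv:2612.12216, 2026.

[4] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Transactions on Automatic Control*, 2023.

[5] J. B. Rawlings and K. R. Muske, "The stability of constrained receding horizon control," *IEEE Transactions on Automatic Control*, 1993.

[6] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, 2000.

[7] R. H. Strotz, "Myopia and inconsistency in dynamic utility maximization," *Review of Economic Studies*, 1955.

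[8] J. A. Primbs, "The analysis of optimization based controllers," *Automatica*, 2001.

[9] W. P. Heath, A. G. Wills, and J. A. G. Akkermans, "A sufficient condition for the stability of optimizing controllers with saturating actuators," *International Journal of Robust and Nonlinear Control*, 2005.

[10] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM Journal on Control and Optimization*, 2009.

[11] "Performance estimation reveals worst-case limitations of finite-horizon LQR," arXiv:2612.24277, 2026.

[12] A. Zygmund, *Trigonometric Series*, vol. I. Cambridge University Press, 1959.

## Appendix

### A. Proof of Theorem 2 and Corollary 1

Rescale the input and the cost so that $g=q_+=1$. This preserves $\kappa$ and $\mu$. Writing $q=q_-$, we then have
$$\bar\gamma=\kappa,\qquad0<q\le1,\qquad\mu=q+2\rho,\qquad\|\mathbf G\mathbf v\|_Q\le\|\mathbf v\|. \tag{12}$$

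**Step 1: One update.** Split the $i$-th plan as $\mathbf v=\mathbf h+\boldsymbol\tau$, where $\mathbf h=\mathbf h^{(i)}$ is its restriction to $[t_i,t_{i+1})$. The plan $\mathbf v-s\mathbf h$ is feasible in Problem 1 for $s\in[0,1]$, so a minimizer satisfies (10) with $\Delta=0$. We therefore assume only (10), which reads
$$2\langle\mathbf y^{(i)}+\mathbf G\mathbf v,\mathbf G\mathbf h\rangle_Q+2\|\mathbf h\|_R^2\le\Delta|x_{t_i}|^2.$$
Set $D_i=\|\mathbf y^{(i)}+\mathbf G\mathbf h\|_Q^2-\|\mathbf y^{(i)}\|_Q^2$. Then
$$D_i\le-\|\mathbf G\mathbf h\|_Q^2-2\langle\mathbf G\mathbf h,\mathbf G\boldsymbol\tau\rangle_Q-2\rho\|\mathbf h\|^2+\Delta|x_{t_i}|^2.$$
The first two terms on the right, multiplied by $1+2\mu$, equal
$$\|\mathbf G(\mu\mathbf h-\boldsymbol\tau)\|_Q^2-\|\mathbf G((1+\mu)\mathbf h+\boldsymbol\tau)\|_Q^2.$$
Since $\mathbf h$ and $\boldsymbol\tau$ have disjoint supports, (12) bounds this by $\mu^2\|\mathbf h\|^2+\|\boldsymbol\tau\|^2$. Using $\|\mathbf h\|^2+\|\boldsymbol\tau\|^2\le\kappa^2|x_{t_i}|^2$, we obtain
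$$(1+2\mu)D_i\le\big(\kappa^2+(1+2\mu)\Delta\big)|x_{t_i}|^2-\omega\|\mathbf h^{(i)}\|^2, \tag{13}$$
where $\omega=1-\mu^2+2\rho(1+2\mu)$.

We have $\omega\ge0$. This is clear for $\mu\le1$, and for $\mu>1$ the bound $2\rho\ge\mu-1$ gives $\omega\ge\mu(\mu-1)$. Moreover,
$$(1+2\mu)q+\omega=1+\mu+\mu^2. \tag{14}$$

**Step 2: Summation.** If there are infinitely many updates, let $T$ be any update time. Otherwise $\mathbf x\in\ell_2$ by (1) and (2), and we let the last window end at $T=\infty$, with zero free response after it. Put
$$X=\sum_{t<T}|x_t|^2,\qquad S=\sum_{t_i<T}\|\mathbf h^{(i)}\|^2,\qquad E=\sqrt X\,\|\mathbf w\|+\|\mathbf w\|^2.$$

Let $\mathbf w^{(i)}$ be the restriction of $\mathbf w$ to $(t_i,t_{i+1}]$. By (8) and causality, the input on window $i$ is $\mathbf h^{(i)}+\mathbf d^{(i)}$ with $\|\mathbf d^{(i)}\|\le L\|\mathbf w^{(i)}\|$. The sequence
$$\big(\mathbf y^{(i)}+\mathbf G\mathbf h^{(i)}\big)+\big(\mathbf G\mathbf d^{(i)}+\mathbf G_w\mathbf w^{(i)}\big)$$
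equals $\mathbf x$ on that window and $\mathbf y^{(i+1)}$ afterwards. The two brackets have norms at most $(g_w+\kappa)|x_{t_i}|$ and $(L+g_w)\|\mathbf w^{(i)}\|$. Hence
$$q\sum_{t_i\le t<t_{i+1}}|x_t|^2+\|\mathbf y^{(i+1)}\|_Q^2-\|\mathbf y^{(i)}\|_Q^2\le D_i+K_1\big(|x_{t_i}|\,\|\mathbf w^{(i)}\|+\|\mathbf w^{(i)}\|^2\big).$$
Here and below, the constants $K_j$ depend only on the parameters listed in Theorem 2. Summing, and using Cauchy–Schwarz and $\|\mathbf y^{(0)}\|\le g_w\|\mathbf w\|$, gives
$$qX\le\sum_{t_i<T}D_i+K_2E. \tag{15}$$

From (1) and causality, $\sqrt X\le\sqrt S+(L+g_w)\|\mathbf w\|$, so $S\ge X-2(L+g_w)E$. Insert (13) in (15), and use this bound, $\omega\ge0$ and (14):
$$\big(1+\mu+\mu^2-\kappa^2-(1+2\mu)\Delta\big)X\le K_3E.$$
The coefficient on the left is positive. Thus $\sqrt X$ is at most a constant times $\|\mathbf w\|$, uniformly in $T$, and (4) bounds $\mathbf u$.

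Finally, if every window has length at least $N$, then $\mathbf h=\mathbf v$, and $J_i(\mathbf v)\le J_i(0)$ gives $D_i\le0$. The conclusion then follows from (15) for every $\kappa$. $\blacksquare$

### B. Proof of Theorem 3

Use the normalization (12) and write $p=t_{\rm opt}$. We build the plant from a filter whose two inputs will carry the head and the tail.

**Step 1: The filter.** Let $\delta\in(0,1)$ and $\vartheta\in[-1,1]$, and choose $m$ with $\sum_{j=1}^m1/j\ge\delta^{-3}$. Define
$$\alpha(\zeta)=\frac{\delta}{1-(1-\delta)\zeta},\qquad\beta(\zeta)=\frac{\sqrt{1-\delta}\,(1-\zeta)}{1-(1-\delta)\zeta},\qquad\Psi(\zeta)=\sum_{j=1}^m\frac{\zeta^j-\zeta^{-j}}{j}.$$
On the unit circle, $|\alpha|^2+|\beta|^2=1$, and the mean of $|\alpha|^2$ is $\delta/(2-\delta)$. Also $\alpha(1)=1$ and $\beta(1)=\Psi(1)=0$.

The sums $\sum_{j=1}^m\sin(j\phi)/j$ are bounded uniformly in $m$ and $\phi$ [12, Ch. II]. Thus $|\Psi|$ is bounded on the circle by an absolute constant, although its positive-index coefficients have a large sum. This is Fejér's classical device for constructing divergent Fourier series.

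With the unit vector $\nu=(\sqrt\mu,\sqrt{1+\mu})^\top/\sqrt{1+2\mu}$, set
$$\Gamma(\zeta)=(1-\delta)\begin{bmatrix}\alpha&0\\ \nu_1\beta&\nu_2\beta\\ \delta\vartheta\zeta^m\Psi&\delta\zeta^m\end{bmatrix}.$$
This filter is causal, stable and rational. For small $\delta$, uniformly in $\vartheta$,
$$\|\Gamma\|_\infty^2\le(1-\delta)^2\big(1+O(\delta^2)\big)<1. \tag{16}$$
Since $\Gamma$ is affine in $\vartheta$, the filter $\zeta\Gamma$ has a realization
$$\xi_{n+1}=\mathsf A\xi_n+\mathsf Ba_n,\qquad\text{output }\mathsf C_\vartheta\xi_n, \tag{17}$$
where $\mathsf A$ is Schur and only $\mathsf C_\vartheta$ depends on $\vartheta$. Both columns $\mathsf b_1,\mathsf b_2$ of $\mathsf B$ are nonzero.

**Step 2: The plant.** Let $P\ge p+N$ be a multiple of $p$, and let $\epsilon>0$. The state is $x=(y,\chi^0,\dots,\chi^{P-1})$, with superscripts modulo $P$, and the nominal dynamics are
$$\begin{aligned}
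\chi^1_{t+1}&=\mathsf A\chi^0_t+\epsilon\mathsf b_1u_{t,1},&\qquad\chi^{p+1}_{t+1}&=\chi^p_t+\epsilon\mathsf b_2u_{t,2},\\
\chi^{k+1}_{t+1}&=\chi^k_t\quad(k\ne0,p),&y_{t+1}&=\epsilon^{-1}\mathsf C_\vartheta\chi^{P-1}_t.
\end{aligned}$$
This plant is Schur because $\mathsf A$ is. Take $R=\rho I$. Let $Q$ be diagonal, with weight $q$ on the first coordinate of $y$ and weight $1$ elsewhere.

Assign to $\chi^k_t$, $y_t$, $u_{t,1}$ and $u_{t,2}$ the labels $t-k$, $t$, $t$ and $t-p$ modulo $P$. Variables with different labels do not interact, and the cost splits over the labels. Each label carries a copy of (17). For label zero,
$$a_n=(u_{nP,1},u_{nP+p,2})^\top,\qquad\chi^0_{nP}=\epsilon\xi_n,\qquad y_{nP}=\mathsf C_\vartheta\xi_n.$$
Every $\chi$-variable is $\epsilon$ times the output of a stable filter that is independent of $\epsilon$ and $\vartheta$. Hence $\|\mathbf G\|^2\le\|\Gamma\|_\infty^2+O(\epsilon^2)$. By (16), for fixed small $\delta$ and all small $\epsilon$, the plant satisfies (1) with $g=1$.

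The input matrix is injective and $Q\succ0$, so Problem 1 is strictly convex. Its minimizer is therefore unique and positively homogeneous in the state. If only label-zero states are nonzero, the minimizer uses only label-zero inputs, because deleting the others preserves feasibility and does not raise the cost. Since $N\le P$, such a plan uses each input channel at most once. Its entries are then mutually orthogonal, and (7) realizes it within the cap.

**Step 3: A candidate trajectory.** A two-sided square-summable sequence $(a_n)$ has total state cost $\sum_{n,n'}a_n^\top\Pi_{n-n'}a_{n'}$. On the unit circle, the symbol $\Pi(\zeta)=\sum_j\Pi_j\zeta^j$ is
$$\Pi=(1-\delta)^2\left(q|\alpha|^2\begin{bmatrix}1&0\\0&0\end{bmatrix}+|\beta|^2\nu\nu^\top+\delta^2\begin{bmatrix}\vartheta^2|\Psi|^2&\vartheta\overline\Psi\\ \vartheta\Psi&1\end{bmatrix}\right)+\epsilon^2\Pi'. \tag{18}$$
The term $\Pi'$ accounts for the $\chi$-variables. It has summable coefficients and does not depend on $\epsilon$ or $\vartheta$.

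Put
$$\lambda=1+\epsilon,\qquad\bar a=(1,-\sigma)^\top,\qquad\xi_0=(\lambda I-\mathsf A)^{-1}\mathsf B\bar a,$$
where $\sigma\in[0,1]$ solves
$$\sigma=\kappa\epsilon\,|\mathsf A\xi_0+\mathsf b_1|. \tag{19}$$
As a function of $\sigma\in[0,1]$, the right side is continuous, nonnegative and $O(\epsilon)$. So for small $\epsilon$ there is a solution $\sigma=O(\epsilon)$, independent of $\vartheta$.

Let $x_0=(\mathsf C_\vartheta\xi_0,\epsilon\xi_0,0,\dots,0)$. This is the state produced by the past inputs $a_{-j}=\lambda^{-j}\bar a$, $j\ge1$. Since $p<N\le P$, the label-zero inputs available to the plan at time zero are exactly the two entries of $a_0$. Up to a constant, the cost of that plan is
$$a_0^\top(\Pi_0+\rho I)a_0+2a_0^\top Z\bar a,\qquad Z=\sum_{j\ge1}\lambda^{-j}\Pi_j. \tag{20}$$
Define
$$b=\frac{[\Pi_0]_{11}+\rho+[Z\bar a]_1}{[\Pi_0]_{12}},\qquad F(\vartheta)=[\Pi_0]_{21}-b\big([\Pi_0]_{22}+\rho\big)+[Z\bar a]_2.$$
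At $a_0=(1,-b)^\top$, the gradient of (20) is $(0,2F(\vartheta))^\top$.

**Step 4: Choice of parameters.** First evaluate (18), $\xi_0$, $Z$, $b$ and $F$ at $\epsilon=0$, $\lambda=1$, $\sigma=0$. The $(1,1)$ entry of $\Pi$ has symmetric coefficients, so
$$[\Pi_0]_{11}+2[Z]_{11}=[\Pi(1)]_{11}=(1-\delta)^2q.$$
As $\delta\to0$, we have $\Pi_0\to\nu\nu^\top$ uniformly in $\vartheta$. In particular $[\Pi_0]_{12}>0$ for small $\delta$, and
$$b=\frac{[\Pi_0]_{11}+(1-\delta)^2q+2\rho}{2[\Pi_0]_{12}}\ \longrightarrow\ \frac{\nu_1^2+\mu}{2\nu_1\nu_2}=\sqrt{\mu+\mu^2}.$$
Moreover, $|\mathsf C_\vartheta\xi_0|=|\Gamma(1)(1,0)^\top|=1-\delta$.

The positive-index coefficients of $|\beta|^2$ sum to minus half its mean, because they are symmetric and $\beta(1)=0$. Hence (18) gives
$$F(\vartheta)=O(1)+\vartheta(1-\delta)^2\delta^2\sum_{j=1}^m\frac1j,$$
and the coefficient of $\vartheta$ tends to infinity. Since $\kappa^2>1+\mu+\mu^2$, we can fix $\delta$ so that (16) holds and
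$$F(-1)<0<F(1),\qquad b>\sigma,\qquad1+b^2<\kappa^2|\mathsf C_\vartheta\xi_0|^2, \tag{21}$$
the last two for all $\vartheta\in[-1,1]$.

With $\delta$ fixed, all these quantities are continuous in $\vartheta$ and converge uniformly in $\vartheta$ as $\epsilon\to0$. Fix $\epsilon>0$ small enough that (21) persists, (19) is solvable, and $\|\mathbf G\|\le1$ for all $\vartheta$. By the intermediate value theorem, choose $\vartheta$ with $F(\vartheta)=0$.

**Step 5: The closed loop.** At time zero, $(1,-b)^\top$ minimizes (20) and is feasible by (21). It is therefore the optimal plan, and the only nonzero input applied on $[0,p)$ is $u_{0,1}=1$.

At time $p$, the only block of the state that can be nonzero is $\chi^p_p=\epsilon(\mathsf A\xi_0+\mathsf b_1)$. By (19), the new plan has norm at most $\sigma$. Since $p+N\le P$, its only label-zero input is $u_{p,2}$. Up to a constant, its cost is (20) with the first entry fixed at $1$. This is a strictly convex quadratic with minimizer $-b<-\sigma$, so the constrained minimizer is $u_{p,2}=-\sigma$.

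No label-zero input occurs at the times $p<t<P$, so the applied input vanishes there. Thus $a_0=\bar a$ and
$$\xi_1=\mathsf A\xi_0+\mathsf B\bar a=\lambda\xi_0.$$
This gives $x_P=\lambda x_0$, and $x_0\ne0$ by (21). Since $P$ is an update time, time invariance and homogeneity yield $x_{nP}=\lambda^nx_0$ for all $n$. $\blacksquare$

### C. Proof of Theorem 4

Rescale the input so that $g=\bar\gamma=\sqrt\kappa$.

For (i), use (11) with $M=1$. Its input gain is at most $\sqrt2+O(\epsilon)$. For (ii), use (11) with $M\ge1$, and clip the right side of the first equation to $[-|\chi|/\epsilon,|\chi|/\epsilon]$. This plant is globally Lipschitz. Since $|y^+|\le|\chi|/\epsilon$ before the disturbance is added, it satisfies (1) with input gain $1+O(\epsilon)$ and a finite $g_w$.

In both cases we can choose $k>1$, and in case (ii) also $M$, so that $k\sqrt{1+M^{-2}}<\bar\gamma$. Put $\theta=\sqrt2\,\bar\gamma\epsilon$ and $\theta'=\theta/(1-M\theta)$. Take $\epsilon$ small enough that (1) holds with the prescribed $g$ and
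$$k(1-M\theta)>1,\qquad k\sqrt{1+M^{-2}}+\theta'<\bar\gamma. \tag{22}$$

Suppose that $x_t=(y,\chi,\eta)$ satisfies
$$y\ne0,\qquad|\chi|\le\epsilon\theta'|y|. \tag{23}$$
Every input gives $|x_{t+1}|^2\ge2\epsilon^2k^2y^2$, with equality only if
$$x_{t+1}=(0,\epsilon ky,-\epsilon ky). \tag{24}$$
The plan $v_0=(ky,-\chi/(M\epsilon))$, $v_1=(0,-ky/M)$ attains (24) and makes all later states zero. Its filter (7) has gain at most $k\sqrt{1+M^{-2}}+\theta'$, so it belongs to $\mathcal O$ by (22). The minimum is therefore attained, and every minimizer produces (24), whatever the horizon.

At time $t+1$, every operator in $\mathcal O$ satisfies $|u_{t+1}|\le\bar\gamma|x_{t+1}|=\theta k|y|$. With or without clipping,
$$|y_{t+2}|\ge k(1-M\theta)|y|,\qquad|\chi_{t+2}|\le\epsilon\theta k|y|\le\epsilon\theta'|y_{t+2}|.$$
Thus (23) holds again at time $t+2$. Starting from $x_0=(1,0,0)$, induction gives $|y_{2n}|\ge\big(k(1-M\theta)\big)^n$, which diverges by (22). The values in Section V satisfy (22), with $k(1-\theta)>1.075$. $\blacksquare$
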